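# Global social optimization in large noncooperative games from few observed equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator chooses an intervention, $N$ selfish players settle at the resulting Nash equilibrium (NE), and the regulator wants to minimize their average cost. This problem is nonconvex and nonsmooth, and its dimension can be proportional to $N$. Existing model-free methods find only stationary points, using a number of equilibria that grows with the dimension. This paper shows that the *global* optimum can be found from a number of equilibria that depends on neither $N$ nor the dimension. If the game is strongly monotone and each player's unknown cost depends on the other players and the intervention through $D\ge2$ known linear statistics, then $\Theta(\epsilon^{-D})$ inexact equilibria are necessary and sufficient for accuracy $\epsilon$, whatever the density of the network. The same algorithm reduces the bilevel problem to a single-level problem with known data. It runs in time polynomial in $N$ and $1/\epsilon$ for aggregative games with personalized interventions. If the network is also unknown, but has bounded degree and contractive best responses, then $\mathrm{poly}(1/\epsilon)\ln N$ equilibria suffice. In contrast, a regulator who sees costs but not strategies needs exponentially many in $N$.

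## 1. Introduction

Prices, taxes and subsidies act on a population through the equilibrium that they induce. An authority that sets them rarely knows the participants' costs or constraints. It can, however, try a policy and watch the outcome. Each trial involves the whole population, so the basic question is how many trials are needed to find the best policy.

Global guarantees have so far relied on a specific model. Optimal interventions are well understood in linear-quadratic network games [2, 3, 4], and optimal prices in a multi-activity network model can be learned by polling the agents [5]. The social-gradient method [6] treats a known, strongly convex social cost with an interior minimizer. In these works the structure of the model controls the nonconvexity of the regulator's problem.

Du, Meng and Hu [1] formulated the problem for general strongly monotone games with constrained strategies. Their zeroth-order method reaches an approximate stationary point, with a bound polynomial in the number $N$ of players and the dimension $n$ of the intervention. Later methods that exploit the observed responses also aim at stationarity [7, 8]. For a general Lipschitz objective, the best known zeroth-order rate for this goal is linear in $n$ [9], and global optimization is exponential in $n$.

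The closest global results use feedback from individual units. In bandits with network interference [10, 11], each outcome depends directly on a few treatments. The nonparametric bounds of [10] are exponential in the number of those treatments. At an equilibrium, however, each outcome depends on the whole intervention. Even with bounded degree and geometrically decaying influence, truncating this dependence gives a bound exponential in a power of $1/\epsilon$. Bayesian optimization of function networks [12, 13] observes intermediate variables on a known acyclic graph. The regret bound of [13] grows linearly with the number of nodes and exponentially with the depth.

The starting point here is that the regulator of [1] receives every player's strategy and cost, but its update uses only the sum of the costs. Each equilibrium is also one observation of each of $N$ low-dimensional response functions. Observations from different equilibria can be recombined, player by player, to predict equilibria that were never seen. The contributions are as follows.

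i) For a known network and any compact set of interventions, $\mathcal O(\epsilon^{-D})$ experiments determine the social cost of every intervention within $\epsilon$ (Theorem 1). This rate is optimal (Theorem 4).

ii) With personalized interventions, the unknown bilevel problem has a polynomial-time approximation scheme on exactly those networks on which a single-level problem with known data has one. These include aggregative, dense and planar networks (Theorem 2).

iii) For an unknown bounded-degree network with contractive best responses, $\mathrm{poly}(1/\epsilon)\ln N$ experiments suffice (Theorem 3). The factor $\ln N$, the degree bound and the product form of the intervention set are all needed (Theorem 4).

Several tools are borrowed. Planning to visit unfamiliar local states comes from factored reinforcement learning [14], and the count of such visits is related to the eluder dimension [15]. The model update is a perceptron step [16], used much as in online inverse optimization [17]. Theorem 3 uses entropy projections under marginal constraints [18, 19] and superimposed tests [20]. The single-level problems are solved by standard methods [21, 22, 23].

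Section 2 states the model, Section 3 gives the algorithms and theorems, Section 4 applies them to vehicle charging, and Section 5 concludes. Proofs are in the appendices.

*Notations:* $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_X$ is the projection onto $X$, and $\operatorname{col}$ stacks blocks. For vectors with one block per player, $\langle u,v\rangle_N=N^{-1}\sum_iu_i^\top v_i$ and $\|u\|_N^2=\langle u,u\rangle_N$. The positive constants $C,c$ may change from line to line. They depend only on the parameters $q,D,L,\mu,p,k,\rho$ below, and never on $N$ or $n$. Throughout, $0<\epsilon<1$.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

**Low-level game.** Player $i\in[N]$ chooses $x_i$ in a nonempty compact convex set $X_i\subseteq[-1,1]^q$ to minimize $f_i(x,\theta)$. The intervention $\theta$ lies in a nonempty compact set $\Theta\subset\mathbb R^n$. Write $X=\prod_iX_i$, $\Omega=[-1,1]^{qN}$ and $G(x,\theta)=\operatorname{col}\{\nabla_{x_i}f_i(x,\theta)\}$. Under the assumptions below there is a unique NE $x(\theta)$.

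**High-level optimization.** The regulator seeks
$$F^*=\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\frac1N\sum_{i=1}^Nf_i(x(\theta),\theta).\tag{1}$$
It knows neither the $f_i$ nor the $X_i$. In an *experiment* it posts some $\theta\in\Theta$ and receives reports $\tilde x\in\Omega$ and $\tilde c\in\mathbb R^N$ with
$$\|\tilde x-x(\theta)\|_\infty\le\nu,\qquad|\tilde c_i-f_i(x(\theta),\theta)|\le\nu\quad\forall i.$$
The errors may be adversarial. One experiment corresponds to one run of an inexact NE seeking routine, such as Algorithm 2 of [1]. A regulator is *$\epsilon$-optimal* on a class of games if its output satisfies $\mathrm E F(\hat\theta)\le F^*+\epsilon$ for every game in the class and all admissible reports.

**Example 1.** Let $X_i=[0,1]$, $\Theta=[-1,1]^N$ and $f_i=x_i^2/2+\theta_ix_i$. Then $F(\theta)=-(2N)^{-1}\sum_i\min\{\theta_i,0\}^2$. Every $\theta$ with positive entries is a local minimizer, yet it has the worst possible social cost. Thus stationarity gives no welfare guarantee even for quadratic costs.

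**Assumption 1.** Each player has an *exposure* $s_i(x,\theta)=A_ix+B_i\theta\in\mathbb R^D$, where $D\ge2$, the matrices $A_i,B_i$ are known, and $A_ix$ does not depend on $x_i$. Moreover:

i) $s_i(x,\theta)\in[-1,1]^D$ on $\Omega\times\Theta$, and $A=\operatorname{col}\{A_i\}$ satisfies $\|A\|\le1$.

ii) $f_i(x,\theta)=\varphi_i(y_i(x,\theta))$, where $y_i=(x_i,s_i)\in Y:=[-1,1]^{q+D}$ is the *local state*.

iii) The unknown function $\varphi_i:Y\to[-L,L]$ is differentiable in $x_i$. Both $\varphi_i$ and $\nabla_{x_i}\varphi_i$ are $L$-Lipschitz.

**Assumption 2.** For all $x,x'\in\Omega$ and $\theta\in\Theta$,
$$\langle G(x,\theta)-G(x',\theta),x-x'\rangle_N\ge\mu\|x-x'\|_N^2 .$$

The bounds $0<\mu\le1\le L$ are known.

**Remark 1.** Assumption 2 is the monotonicity condition of [1]. The added structure is the exposure. In a scalar network game with personal prices, $s_i=(\sum_jW_{ij}x_j,\theta_i)$, so $D=2$ and $n=N$ for any degree. Aggregative games and uniform or zonal prices are also covered. All players may differ, and no potential function, parametric form or convexity of the social cost is assumed.

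### 2.2. Residual and novelty

Put $\omega=\sqrt{q+D}$, $\gamma=\mu/(4L^2)$ and $\beta=\gamma\mu/2$. For $y=(x_i,s)\in Y$, define the residual
$$R_i(y)=x_i-\Pi_{X_i}\big(x_i-\gamma\nabla_{x_i}\varphi_i(y)\big),\qquad R(x,\theta)=\operatorname{col}\{R_i(y_i(x,\theta))\}.$$
The regulator cannot evaluate $R$. After each experiment it adds the pair $(y_i(\tilde x,\theta),\tilde c_i)$ to a list $\mathcal D_i$. Let $d_i(y)$ be the distance from $y$ to the nearest local state in $\mathcal D_i$, and define
$$\mathcal N(x,\theta)^2=\frac1N\sum_id_i(y_i(x,\theta))^2,\qquad\mathcal E(\theta)=\min_{x\in\Omega}\mathcal N(x,\theta).$$
Call $\mathcal N$ the *novelty*. Different players may have their nearest points in different experiments. The next lemma shows that such a recombination still certifies an approximate equilibrium.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for $x,x'\in\Omega$ and $\theta\in\Theta$.*

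i) *$R_i$ is $3$-Lipschitz with values in $[-2,2]^q$. The map $R(\cdot,\theta)$ is $\beta$-strongly monotone on $\Omega$ and vanishes at $x(\theta)$.*

ii) $|\mathcal N(x,\theta)-\mathcal N(x',\theta)|\le2\|x-x'\|_N$.

iii) $\beta\|x-x(\theta)\|_N\le\|R(x,\theta)\|_N\le3(\mathcal N(x,\theta)+\omega\nu)$.

*Proof.* See Appendix A. ∎

### 2.3. The single-level problem

A *planning call* with accuracy $\zeta$ returns a point whose value is within $\zeta$ of
$$\min_{x\in\Omega,\ \theta\in\Theta'}\ \frac1N\sum_i\psi_i(y_i(x,\theta)).\tag{2}$$
Here the $\psi_i$ are known Lipschitz functions, and $\Theta'$ is either $\Theta$ or a single point of $\Theta$. Problem (2) has no equilibrium constraint and requires no experiment.

## 3. Main results

By Lemma 1, it is enough to make $\mathcal E(\theta)$ small for every $\theta$. Finding a $\theta$ with large $\mathcal E(\theta)$ is a max-min problem, which is not of the form (2). To avoid it, the algorithm keeps a model of the residual and searches for a novel equilibrium of the model. The model need not be monotone, so this equilibrium may be spurious. In that case the strong monotonicity of the true game provides a correction, and no experiment is spent.

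For a dyadic $\eta\le1$, let $V$ be the grid of mesh $\eta$ in $Y$. Let $H_v$, $v\in V$, be its multilinear interpolation weights, which are nonnegative and sum to one. Given $w_{i,v}\in[-2,2]^q$, set $R_i^w(y)=\sum_vH_v(y)w_{i,v}$ and
$$\operatorname{Gap}(x,\theta)=\max_{x'\in\Omega}\langle R^w(x,\theta),x-x'\rangle_N=\frac1N\sum_i\big(R^w_i(y_i)^\top x_i+\|R^w_i(y_i)\|_1\big).$$
Costs are estimated by $\hat\varphi_i(y)=\min_{(y',c')\in\mathcal D_i}\{c'+L\|y-y'\|\}$ and
$$\Psi(x,\theta)=\frac1N\sum_i\hat\varphi_i(y_i(x,\theta))+\frac{\mathcal N(x,\theta)^2}{\eta},\qquad\hat F(\theta)=\min_{x\in\Omega}\Psi(x,\theta).\tag{3}$$
Fix $a=96(1+\omega)/\beta$ and $\lambda=64/\beta$.

**Algorithm 1: Social optimization on a known network**

*Input:* a dyadic final scale $\eta_*\le1$.

1. Run one arbitrary experiment.
2. For each phase $\eta=1,\frac12,\dots,\eta_*$, set $w=0$ and repeat the following.
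   - (a) Find $(\hat x,\theta)$ maximizing $\mathcal N^2-\lambda\operatorname{Gap}$ to accuracy $\eta^2$. If its value is at most $a^2\eta^2$, end the phase.
   - (b) Find $x^\circ$ minimizing $\mathcal N(\cdot,\theta)^2$ to accuracy $\eta^2$.
   - (c) If $\mathcal N(x^\circ,\theta)>2\eta$, run an experiment at $\theta$.
   - (d) Otherwise, update every weight by
$$w_{i,v}\leftarrow\Pi_{[-2,2]^q}\Big(w_{i,v}+\tfrac\beta2H_v(y_i(\hat x,\theta))(\hat x_i-x_i^\circ)\Big).$$
3. Minimize $\Psi$, with $\eta=\eta_*$, to accuracy $\eta_*$. Output the resulting intervention $\hat\theta$.

Every optimization in Algorithm 1 is a planning call.

**Lemma 2.** *Let Assumptions 1 and 2 hold and $\nu\le\eta/(4\omega)$. Suppose that phase $\eta$ starts with $\sup_\Theta\mathcal E\le4a\eta$. Then it makes at most $C\eta^{-D}$ experiments and $C\eta^{-(q+D+2)}$ weight updates, and it ends with $\sup_\Theta\mathcal E\le2a\eta$.*

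*Proof.* See Appendix B. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $c>0$ with the following property. If $\eta_*$ is the largest power of two below $c\epsilon$ and $\nu\le\eta_*/(4\omega)$, then Algorithm 1 makes at most $C\epsilon^{-D}$ experiments and*
$$F(\hat\theta)\le F^*+\epsilon,\qquad\sup_{\theta\in\Theta}|\hat F(\theta)-F(\theta)|\le\epsilon .$$
*For every $\theta\in\Theta$, each minimizer $x$ of the final $\mathcal N(\cdot,\theta)$ satisfies $\|x-x(\theta)\|_N\le\epsilon$. The algorithm makes at most $C\epsilon^{-(q+D+2)}$ planning calls. Their functions are $C/\epsilon$-Lipschitz, and none needs an accuracy finer than $\eta_*^2$.*

*Proof.* See Appendix C. ∎

**Remark 2.** All posted interventions are feasible, and $\Theta$ need not be convex. Since $\hat F$ is uniformly accurate, a budget or any other constraint on $\theta$ can be imposed afterwards without new experiments.

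Next consider running time, for *personalized interventions*: $\Theta=[-1,1]^{pN}$ and $s_i=(W_ix,\theta_i)$. Let $W=\operatorname{col}\{W_i\}$. Call a family of such matrices *tractable* if, for each fixed $\zeta>0$, the problem
$$\min_{x\in\Omega}\frac1N\sum_i\psi_i(x_i,W_ix)\tag{4}$$
with given $1$-Lipschitz $\psi_i$ can be solved to accuracy $\zeta$ in time polynomial in $N$. An *approximation scheme* is a deterministic regulator that, for each fixed $\epsilon,L,\mu$ and small enough $\nu$, is $\epsilon$-optimal and runs in time polynomial in $N$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with personalized interventions and fixed $q,p,D$.*

i) *Algorithm 1 is an approximation scheme on every tractable family. Conversely, if $p=q$, every family with an approximation scheme is tractable.*

ii) *For aggregative games, $W_ix=N^{-1}\sum_{j\ne i}x_j$, its running time is polynomial in both $N$ and $1/\epsilon$.*

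iii) *Planar networks are tractable. So is every family of bounded Frobenius norm, such as dense networks with weights $\mathcal O(1/N)$.*

iv) *Unless $\mathrm P=\mathrm{NP}$, there is no approximation scheme on all $3$-regular networks.*

*Proof.* See Appendix D. ∎

Now suppose that the network is unknown too. The following condition replaces Assumptions 1 and 2.

**Assumption 3.** The intervention set is $\Theta=[-1,1]^{pN}$, and for known $k,L\ge1$ and $\rho\in(0,1)$:

i) $f_i$ depends only on $x_i$, $\theta_i$ and $(x_j)_{j\in S_i}$, for an unknown set $S_i\subseteq[N]\setminus\{i\}$. Each $S_i$ has at most $k$ elements, and each player belongs to at most $k$ of these sets.

ii) $f_i$ is bounded by $L$ and $L$-Lipschitz. Its best response $b_i$ is unique and satisfies, on $\Omega\times\Theta$,
$$\|b_i(x,\theta_i)-b_i(x',\theta_i')\|\le\rho\max_{j\in S_i}\|x_j-x_j'\|+L\|\theta_i-\theta'_i\|.$$

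Part ii) follows from the usual block diagonal dominance. The difficulty is that an edge may stay invisible until several unidentified players are in particular states at once. Those states can be reached only through other unknown edges.

*Rules.* Put $L_0=L(1+\sqrt k)/\rho$. The *record* of player $i$ is $z_i=(x_i,\theta_i,f_i/L_0)\in Z:=[-1,1]^{q+p+1}$. Let $|z_i|$ be the largest Euclidean norm of its three parts. A *rule* is a pair $h=(S,\Phi)$, where $S\subseteq[N]$, $|S|\le k$, and $\Phi:Z^S\times[-1,1]^p\to Z$. It is required that $\Phi(z_S,t)$ has middle part $t$ and that
$$|\Phi(z_S,t)-\Phi(z'_S,t')|\le\rho\max_{j\in S}|z_j-z_j'|+(L+1)\|t-t'\|.$$
The best response, the intervention and the resulting scaled cost form the *true rule* $(S_i,\Phi_i^*)$. The equilibrium records $z^*(\theta)$ are the unique solution of $z_i=\Phi_i^*(z_{S_i},\theta_i)$, $i\in[N]$.

Fix $\eta\in(0,1)$. For each $S$ take an $\eta$-net of the rules in the supremum norm, and let $\mathcal H$ be the union of these nets. Rounding function values on a grid shows that one can achieve
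$$\ln|\mathcal H|\le k\ln(N+1)+C\eta^{-(k+1)(q+p+1)}.\tag{5}$$
The *defect* of $h$ at player $i$ is $e_i^h(z)=|z_i-\Phi(z_S,\theta_i)|$, where $\theta_i$ is read from $z_i$. Reported records $\tilde z$, clipped to $Z^N$, *refute* $h$ for $i$ if $e^h_i(\tilde z)>(L+4)\eta$.

*Beliefs.* A belief $\pi=(\pi_i)$ assigns each player a distribution on $\mathcal H$. It is *balanced* if the matrix $Q_{ij}=\pi_i(j\in S)$ has column sums at most $k$. Its *prediction* $\bar z(\theta)$ is the fixed point of the contraction
$$z_i=\bar\Phi_i(z,\theta_i):=\mathrm E_{(S,\Phi)\sim\pi_i}\Phi(z_S,\theta_i).$$

*Tests.* Set
$$r=\Big\lceil\frac{\ln\eta}{\ln\rho}\Big\rceil,\quad K=(k+1)^r,\quad\Delta=\frac{K^2}\eta,\quad\Gamma=\sum_{s=0}^{r-1}Q^s,\quad J_i=\Big\{j:\Gamma_{ij}\ge\frac\eta K\Big\}.$$
Link $i$ and $i'$ if $J_i\cap J_{i'}\ne\emptyset$. Call $u\in\Theta$ *sparse* if at most $(k+1)K$ of its blocks are nonzero. Partition $Z$ into $M\le C\eta^{-(q+p+1)}$ cells of diameter at most $\eta$.

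Consider each set $U$ of at most $k+1$ players that is connected by links, and each tuple of cells that contains $(\bar z_j(u))_{j\in U}$ for some sparse $u$. Choose one such $u$ and set it to zero outside $J_U=\bigcup_{j\in U}J_j$. The result is a *probe* of order $|U|$, and it *covers* $J_U$.

The *test distribution* of $\pi$ activates each probe of order $s$ independently with probability $p_1^s$, where $p_1=\eta/(2K\Delta^4M)$. Each block $\theta_j$ is copied from the first active probe covering $j$, in a fixed order, and is zero if there is none. Put $p_0=p_1^{k+1}$.

**Algorithm 2: Social optimization on an unknown network**

*Input:* a scale $\eta$, and $T=\lceil K^3\ln|\mathcal H|/(p_0\eta)\rceil$.

1. For $t=1,\dots,T$:
   - (a) Among balanced beliefs supported on unrefuted rules, let $\pi^t$ maximize the sum of the entropies of the $\pi_i$.
   - (b) Run one experiment, drawn from the test distribution of $\pi^t$.
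2. Choose $t\in[T]$ uniformly and let $\bar z$ be the prediction of $\pi^t$. Let $\hat F(\theta)$ be $L_0$ times the average of the last entries of the $\bar z_i(\theta)$. Output a minimizer $\hat\theta$ of $\hat F$.

The key fact is that a belief which usually survives its own test is accurate for all interventions.

**Lemma 3.** *Let Assumption 3 hold and let $\pi$ be balanced. Define $\alpha_i=\Pr[e_i^h(z^*(\theta))>(2L+7)\eta]$, where $h\sim\pi_i$ and the test $\theta$ are independent. Then*
$$\frac1N\sum_i\sup_{\theta\in\Theta}|\bar z_i(\theta)-z_i^*(\theta)|\le C\eta+\frac{CK^3}{p_0N}\sum_i\alpha_i .$$

*Proof.* See Appendix E. ∎

**Theorem 3.** *Let Assumption 3 hold. For a small enough $c>0$, take $\eta=c\epsilon$ and $\nu\le\eta/\sqrt q$. Then Algorithm 2 is $\epsilon$-optimal and $\mathrm E\sup_\Theta|\hat F-F|\le\epsilon/2$. It makes at most $C\epsilon^{-\kappa}\ln(N+1)$ experiments, where $\kappa$ depends only on $k,q,p,\rho$.*

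*Proof.* See Appendix F. ∎

The last theorem gives the limits of these results. It covers randomized adaptive regulators, and reports are exact except in part iv).

**Theorem 4.** *There are absolute constants $L,\epsilon_0>0$ for which the following bounds on the number $T$ of experiments hold, with $q=\mu=1$.*

i) *Under Assumptions 1 and 2, for every $N\ge D$, an $\epsilon$-optimal regulator needs $T+1\ge\frac12\lfloor1/(8D\epsilon)\rfloor^D$.*

ii) *If all individual costs but no strategies are reported, an $\epsilon_0$-optimal regulator needs $T+1\ge\frac12e^{N/32}$ for $N\ge4$, even in aggregative games with $D=2$.*

iii) *The same exponential bound holds with full reports if the network is dense and unknown.*

iv) *Under Assumption 3 with $k=1$, for each fixed $\nu>0$, an $\epsilon_0$-optimal regulator needs $T\ge c_\nu\ln N$ for all large even $N$, where $c_\nu>0$.*

v) *If the box in Assumption 3 is replaced by a known polytope, then with $k=2$ an $\epsilon_0$-optimal regulator needs $T\ge N^{c/\ln\ln N}$ for infinitely many $N$.*

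*Proof.* See Appendix G. ∎

**Remark 3.** Part ii) applies to every method that uses only values of $F$, including those of [1, 9]. Observing strategies lowers the number of experiments from exponential in $N$ to a constant.

## 4. Application to electric vehicle charging

Consider the charging game of [1] with a separate tariff $\theta_i\in[-1,1]$ for each resident and with nonparametric costs
$$f_i=g_i(x_i)+\lambda_i\Big(x_i-\frac1N\sum_jx_j\Big)^2+\ell_i\Big(\frac1N\sum_{j\ne i}x_j\Big)+\theta_ix_i .$$
The intervals $X_i\subseteq[-1,1]$, the weights $\lambda_i\in[0,\bar\lambda]$ and the functions $g_i,\ell_i$ are unknown. Assume that $g_i,g_i',\ell_i$ are bounded and Lipschitz uniformly in $i$, and that $g_i$ is $\mu_0$-strongly convex with $\mu_0>2\bar\lambda$. The congestion losses $\ell_i$ may be nonconvex.

The coupling part of $G$ is linear with norm at most $2\bar\lambda$. Hence Assumptions 1 and 2 hold with $D=2$ and $\mu=\min\{1,\mu_0-2\bar\lambda\}$. By Theorems 1 and 2, $\mathcal O(\epsilon^{-2})$ trial tariff schedules and $\mathrm{poly}(N,1/\epsilon)$ computation give a schedule within $\epsilon$ per resident of the global optimum. For large $N$, this is fewer trials than one coordinatewise finite-difference gradient requires.

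## 5. Conclusion

In a strongly monotone game with known low-dimensional exposures, the number of experiments needed for global social optimization is determined by the dimension of one player's exposure. Not knowing a bounded-degree network introduces a factor $\ln N$ and a larger power of $1/\epsilon$. The guarantees are additive per player and assume reports accurate to within $\nu$. They count equilibria, not the communication rounds needed to reach them. The exponent in Theorem 3 has not been optimized, and it remains open whether that theorem holds under strong monotonicity alone.

## Appendix A. Proof of Lemma 1

Since $\|A\|\le1$, the map $x\mapsto\operatorname{col}\{y_i(x,\theta)\}$ is $2$-Lipschitz. This gives ii), because each $d_i$ is $1$-Lipschitz. It also shows that $G(\cdot,\theta)$ is $2L$-Lipschitz. Therefore $x\mapsto\Pi_X(x-\gamma G(x,\theta))$ is a contraction of $\Omega$ with factor
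$$(1-2\gamma\mu+4\gamma^2L^2)^{1/2}=(1-\gamma\mu)^{1/2}\le1-\beta .$$
Assumption 2 makes each $f_i$ convex in $x_i$, so the fixed point of this contraction is the unique NE. The map $R$ is the identity minus the contraction, so it is $\beta$-strongly monotone. The bounds on $R_i$ follow from $\gamma L\le1$ and $X_i\subseteq[-1,1]^q$. This proves i) and the first inequality of iii).

For $x\in\Omega$, $A_ix=(s_i(x,\theta)-s_i(-x,\theta))/2$ lies in $[-1,1]^D$. Hence $\|A_iu\|_\infty\le\|u\|_\infty$ for every $u$. Each recorded local state is therefore within $\omega\nu$ of a true equilibrium state, where $R_i$ vanishes. Thus $\|R_i(y)\|\le3(d_i(y)+\omega\nu)$, which gives the second inequality. ∎

## Appendix B. Proof of Lemma 2

*End of the phase.* Fix $\theta$. By Brouwer's theorem, $x\mapsto\Pi_\Omega(x-R^w(x,\theta))$ has a fixed point, and $\operatorname{Gap}$ vanishes there. When the phase ends, $\mathcal N^2-\lambda\operatorname{Gap}\le(a^2+1)\eta^2$ everywhere. Hence $\mathcal E(\theta)\le2a\eta$.

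*Number of updates.* Let $w^*_{i,v}=R_i(v)$. Then $\|R_i^{w^*}(y)-R_i(y)\|\le3\omega\eta$ for all $y$.

At an update, write $e=\|\hat x-x^\circ\|_N$ and $\hat{\mathcal N}=\mathcal N(\hat x,\theta)$. The phase did not end and $\operatorname{Gap}\ge0$, so $\hat{\mathcal N}>a\eta$ and $\lambda\operatorname{Gap}(\hat x,\theta)\le\hat{\mathcal N}^2$. Since $\mathcal N(x^\circ,\theta)\le2\eta$, Lemma 1-ii) gives
$$e\ge\hat{\mathcal N}/4\ge a\eta/4,\qquad\operatorname{Gap}(\hat x,\theta)\le\beta e^2/4 .$$
By Lemma 1-iii), $\|R(x^\circ,\theta)\|_N\le(6+3\omega)\eta$. Strong monotonicity of $R$ between $\hat x$ and $x^\circ$ now yields
$$\big\langle R^{w^*}(\hat x,\theta)-R^w(\hat x,\theta),\hat x-x^\circ\big\rangle_N\ge\beta e^2-6(1+\omega)\eta e-\frac{\beta e^2}4\ge\frac{\beta e^2}2 .$$
The left side equals $\langle w^*-w,g\rangle_N$, where $g_{i,v}=H_v(y_i(\hat x,\theta))(\hat x_i-x_i^\circ)$. Also $\|g\|_N\le e$. Projection does not increase the distance to $w^*$, so the update lowers $\|w-w^*\|_N^2$ by at least $\beta^2e^2/4\ge\eta^2$. Initially this quantity is at most $4q|V|\le C\eta^{-(q+D)}$. The bound on updates follows.

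*Number of experiments.* Let $\theta^1,\dots,\theta^T$ be the first $T$ experiments of the phase, with reported local states $\tilde y_i^t$. Let $\delta_i^t$ be the distance from $\tilde y_i^t$ to the states recorded before the phase. Let $r_i^t\le\delta_i^t$ be its distance to all states recorded before experiment $t$.

Steps (b) and (c) imply $\mathcal E(\theta^t)^2\ge3\eta^2$ just before experiment $t$. The reported profile belongs to $\Omega$, so
$$\frac1N\sum_i(r_i^t)^2\ge3\eta^2 .\tag{6}$$
For the data at the start of the phase, some $x$ has $\mathcal N(x,\theta^t)\le4a\eta$. By Lemma 1-iii), this $x$ is within $C\eta$ of the reported profile in $\|\cdot\|_N$. Lemma 1-ii) then gives a constant $b\ge1$ with
$$\frac1N\sum_i(\delta_i^t)^2\le b^2\eta^2 .\tag{7}$$
Let $P_i$ be the set of $t$ with $r_i^t\ge\max\{\eta,\delta_i^t/b\}$. By (7), the players with $t\notin P_i$ contribute at most $2\eta^2$ to (6). Summing over $t$,
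$$T\eta^2\le\frac1N\sum_i\sum_{t\in P_i}(r_i^t)^2 .\tag{8}$$

Fix $i$ and $t'<t$ in $P_i$, and put $\ell=\|\tilde y_i^t-\tilde y_i^{t'}\|$. Then
$$\ell\ge r_i^t\ge\eta,\qquad r_i^{t'}\le\delta_i^{t'}\le\delta_i^t+\ell\le(b+1)\ell .\tag{9}$$
Let $(\xi,s)$ and $(\xi',s')$ be the true local states in these two experiments. Assumption 2, applied along block $i$, and the two optimality conditions give
$$\mu\|\xi'-\xi\|^2\le\big(\nabla_{x_i}\varphi_i(\xi',s)-\nabla_{x_i}\varphi_i(\xi',s')\big)^\top(\xi'-\xi).$$
Thus $\|\xi-\xi'\|\le(L/\mu)\|s-s'\|$, and $\ell\le(2L/\mu)\|s-s'\|+2\omega\nu$. As $2\omega\nu\le\ell/2$, (9) implies
$$\|s-s'\|\ge2c_1\max\{r_i^t,r_i^{t'}\},\qquad c_1=\frac{\mu}{8L(b+1)} .$$
So the open balls of radii $c_1r_i^t$, $t\in P_i$, around the true exposures are disjoint. They lie in a fixed bounded subset of $\mathbb R^D$, and hence $\sum_{t\in P_i}(r_i^t)^D\le C$. Since $D\ge2$, Hölder's inequality and (8) give $T\eta^2\le CT^{1-2/D}$. Therefore $T\le C\eta^{-D}$. ∎

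## Appendix C. Proof of Theorem 1

After the first experiment, $\mathcal E\le2\omega\le4a$. Lemma 2 therefore applies to all phases by induction. Summing geometric series bounds the numbers of experiments and planning calls. The Lipschitz bound on the planning functions follows from their formulas, since the weights are bounded and the mesh is at least $\eta_*$.

Now let $\eta=\eta_*$. Every $(y',c')\in\mathcal D_i$ has $|c'-\varphi_i(y')|\le C\nu$. Hence $|\hat\varphi_i(y)-\varphi_i(y)|\le2Ld_i(y)+C\nu$. Together with Lemma 1-iii), this gives
$$\Big|\frac1N\sum_i\hat\varphi_i(y_i(x,\theta))-F(\theta)\Big|\le C(\mathcal N(x,\theta)+\eta).$$
Because $\mathcal N^2/\eta-C\mathcal N\ge-C^2\eta/4$, it follows that $\Psi(x,\theta)\ge F(\theta)-C\eta$ for all $x,\theta$. Because $\mathcal E(\theta)\le2a\eta$, it also follows that $\hat F(\theta)\le F(\theta)+C\eta$. Thus $|\hat F-F|\le C\eta$ on $\Theta$, and $F(\hat\theta)\le F^*+C\eta$. The equilibrium estimate is Lemma 1-iii). A small enough $c$ completes the proof. ∎

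## Appendix D. Proof of Theorem 2

i) In (2), either fix $\theta_i$ or minimize $\psi_i$ over a grid of values of $\theta_i$. This preserves the Lipschitz constant and, after rescaling, leaves an instance of (4). Theorem 1 gives the first claim.

Conversely, take an instance of (4) and subtract constants so that the $\psi_i$ are bounded. Let $X_i=[-1,1]^q$ and
$$f_i=\tfrac12\|x_i-\theta_i\|^2+\psi_i(\theta_i,W_ix).$$
Assumptions 1 and 2 hold with $\mu=1$ and a constant $L$. Here $x(\theta)=\theta$, so $F$ is the objective of (4), and experiments can be simulated. An approximation scheme for (1) therefore solves (4).

In ii) and iii), restrict each $x_i$ to a grid of mesh $\zeta$, which changes the optimum by at most $C\zeta$. Extend each $\psi_i$ outside its cube by clipping the argument.

ii) The partial sums of the $x_i$ take at most $(CN/\zeta)^q$ values. For a prescribed total $u$, the term $\psi_i(x_i,(u-x_i)/N)$ depends only on $x_i$. Dynamic programming over the partial sums finds the best profile with that total. Trying every total takes time polynomial in $N$ and $1/\zeta$.

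iii) By [23], one can delete $\mathcal O(N/\sqrt m)$ vertices of a planar graph, in polynomial time, so that all components have at most $m$ vertices. Choose $m$ so that at most $\zeta^2N$ vertices are deleted. Set their strategies to zero and replace their terms by $\psi_i(0)$. Since $\|W\|\le1$, the objective changes by at most $C\zeta$. Each component is then solved by enumeration.

If $\|W\|_F$ is bounded, only $m=\mathcal O(\zeta^{-2})$ singular values exceed $\zeta$. Let the columns of $P$ be the corresponding right singular vectors. Then $\|Wx-WPP^\top x\|_N\le\zeta\sqrt q$ on $\Omega$. The vector $N^{-1/2}P^\top x$ is a sum of one term per player. Round each term to a lattice, with error at most $\zeta/N$, and call the rounded sum $u(x)$. Replacing $Wx$ by $\sqrt N\,WPu(x)$ changes the objective by at most $C\zeta$. The rounded partial sums are bounded and take $N^{\mathcal O(m)}$ values, so the dynamic program of ii) applies.

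iv) Let $W$ be one third of the adjacency matrix of a $3$-regular graph, and let $\psi_i=x_i(Wx)_i/2$. The objective is multilinear, so any point can be rounded to a sign vector without increasing it. At a sign vector it equals $1/2$ minus the fraction of edges cut. The maximum cut contains at least half of the edges. By i), an approximation scheme would therefore give one for Max-Cut on cubic graphs, which is APX-hard [24]. ∎

## Appendix E. Proof of Lemma 3

*Step 1: locality.* Let $z\in Z^N$, $\theta\in\Theta$ and $t\ge0$, and put $\varrho_j=|z_j-\bar\Phi_j(z,\theta_j)|$. Then
$$|z_i-\bar z_i(\theta)|\le C(t+\eta)+\sum_j\Gamma_{ij}(\varrho_j-t)_+ .\tag{10}$$
To see this, let $\delta_i$ be the left side. It satisfies $\delta_i\le\varrho_i+\rho\,\mathrm E_{\pi_i}\max_{j\in S}\delta_j$. If $\delta\le b\mathbf 1+v$ with $b\ge0$ and $v\ge0$, bounding the maximum of the $v_j$ by their sum gives
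$$\delta\le(t+\rho b)\mathbf 1+(\varrho-t\mathbf 1)_++Qv .$$
Start from $b=\operatorname{diam}Z$ and $v=0$, iterate $r$ times, and use $\rho^r\le\eta$. This proves (10). Taking $z=\bar z(\theta')$ and $t=0$ gives
$$|\bar z_i(\theta)-\bar z_i(\theta')|\le C\eta+C\sum_{j:\,\theta_j\ne\theta'_j}\Gamma_{ij}.\tag{11}$$

Both inequalities also hold for the true rules, with $z^*$, $Q^*_{ij}=\mathbf 1\{j\in S_i\}$ and the corresponding $\Gamma^*$. All row and column sums of $\Gamma$ and $\Gamma^*$ are at most $K$, and both matrices dominate the identity entrywise. Since $\Gamma^*$ has integer entries, the support $\mathcal B_i$ of its $i$th row has at most $K$ elements.

*Step 2: coverage.* For every set $U$ of at most $k+1$ players and every sparse $u$, there is an event $\mathcal A$ of the test distribution with
$$\Pr[\mathcal A]\ge p_0,\qquad\mathrm E\big[|\bar z_j(\theta)-\bar z_j(u)|\,\big|\,\mathcal A\big]\le C\eta\quad\forall j\in U.\tag{12}$$

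To prove this, note that each $J_i$ has at most $\Delta$ elements and each player lies in at most $\Delta$ of these sets. So each player has at most $\Delta^2$ links. A connected set of size $s$ is the vertex set of a walk of length $2(s-1)$ from any of its elements. Hence a given player is covered by at most $\Delta\cdot\Delta^{4(s-1)}M^s\le(\Delta^4M)^s$ probes of order $s$. Over all orders, their activation probabilities sum to at most $\sum_{s\ge1}(\eta/2K)^s\le\eta/K$.

Split $U$ into its connected components $U_1,\dots,U_m$. The sets $J_{U_1},\dots,J_{U_m}$ are disjoint. For each component, take the probe belonging to the cells of $\bar z(u)$ on it, and let $u'$ be the sum of these probes.

For $j\in U$, the vector $u'$ agrees on $J_j$ with the sparse vector from which the probe of $j$'s component was cut. The two differ in at most $CK$ blocks, each of weight less than $\eta/K$ in row $j$ of $\Gamma$. By (11) and the choice of cells, $|\bar z_j(u')-\bar z_j(u)|\le C\eta$.

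Let $\mathcal A$ be the event that these $m$ probes are active. Its probability is $p_1^{|U|}\ge p_0$. Given $\mathcal A$, a block of $\theta$ differs from that of $u'$ only if another active probe covers it. This has probability at most $\eta/K$. Another application of (11) proves (12).

*Step 3: accuracy on tests.* Let $m_j(\theta)=\pi_j\{h:e_j^h(z^*(\theta))>(2L+7)\eta\}$, so that $\mathrm Em_j=\alpha_j$. For $z=z^*(\theta)$,
$$\varrho_j\le\mathrm E_{h\sim\pi_j}e_j^h(z)\le(2L+7)\eta+Cm_j(\theta).$$
By (10), $|z_j^*(\theta)-\bar z_j(\theta)|\le C\eta+C(\Gamma m(\theta))_j$. Also $\mathrm E[m\mid\mathcal A]\le\alpha/p_0$. With $v=\Gamma\alpha/p_0$, the event in (12) therefore satisfies
$$\mathrm E\big[|z_j^*(\theta)-\bar z_j(u)|\,\big|\,\mathcal A\big]\le C(\eta+v_j)\quad\forall j\in U.\tag{13}$$

*Step 4: accuracy on sparse interventions.* The defect of a rule $(S,\Phi)$ at $i$ is $(L+3)$-Lipschitz in the records of $S\cup\{i\}$, in the maximum norm. The defect of the true rule vanishes at every $z^*(\theta)$. Apply (13) with $U=S_i\cup\{i\}$. It shows that the true defect at $\bar z(u)$ is at most $C\eta+C((I+Q^*)v)_i$. Inequality (10) for the true rules then gives, for every sparse $u$ and every $i$,
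$$|\bar z_i(u)-z_i^*(u)|\le C(\eta+v_i'),\qquad v'=\Gamma^*(I+Q^*)v\ge v\ge\alpha/p_0 .\tag{14}$$

*Step 5: accuracy everywhere.* Fix $\theta^\circ\in\Theta$, a player $i$ and a rule $h=(S,\Phi)$, and put $U=S\cup\{i\}$. Let $u$ equal $\theta^\circ$ on $\bigcup_{j\in U}\mathcal B_j$ and zero elsewhere. This vector is sparse. By (11) for the true rules, $|z_j^*(\theta^\circ)-z_j^*(u)|\le C\eta$ for $j\in U$. Combining this with (13) and (14),
$$\mathrm E\big[|z^*_j(\theta)-z_j^*(\theta^\circ)|\,\big|\,\mathcal A\big]\le C(\eta+v'_j)\quad\forall j\in U .$$
The defect is Lipschitz and bounded, so
$$e_i^h(z^*(\theta^\circ))\le C\eta+C\sum_{j\in U}v_j'+\frac C{p_0}\Pr_\theta\big[e_i^h(z^*(\theta))>(2L+7)\eta\big].$$
Average over $h\sim\pi_i$ and use $\alpha/p_0\le v'$. For $z=z^*(\theta^\circ)$ this gives $\varrho_i\le C\eta+C((I+Q)v')_i$. By (10),
$$|z_i^*(\theta^\circ)-\bar z_i(\theta^\circ)|\le C\eta+\frac C{p_0}\big(\Gamma(I+Q)\Gamma^*(I+Q^*)\Gamma\alpha\big)_i .$$
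The right side does not depend on $\theta^\circ$, and the matrix has column sums at most $(k+1)^2K^3$. Taking the supremum and averaging over $i$ completes the proof. ∎

## Appendix F. Proof of Theorem 3

Each reported record is within $\eta$ of the true record. A net rule with set $S_i$ that lies within $\eta$ of $\Phi_i^*$ thus has reported defect at most $(L+4)\eta$, and is never refuted for $i$. Point masses on these rules form a balanced belief, so step (a) is always feasible. On the other hand, a rule with $e_i^h(z^*(\theta))>(2L+7)\eta$ is refuted by the experiment at $\theta$, whatever the errors.

Write $\operatorname{Ent}(\pi)$ for the sum of the entropies. The feasible sets in step (a) are convex and decreasing. The support of $\pi^t$ contains that of $\pi^{t+1}$, since otherwise the derivative of the entropy from $\pi^t$ towards $\pi^{t+1}$ would be $+\infty$. Optimality of $\pi^t$ in this direction gives
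$$\operatorname{Ent}(\pi^t)-\operatorname{Ent}(\pi^{t+1})\ge\sum_i\mathrm{KL}(\pi_i^{t+1}\,\|\,\pi_i^t).$$
If experiment $t$ refutes rules of total $\pi^t_i$-mass $m$, the $i$th divergence is at least $-\ln(1-m)\ge m$. Given the past, this mass has expectation at least $\alpha_i^t$, the quantity in Lemma 3 for $\pi^t$. Since $0\le\operatorname{Ent}\le N\ln|\mathcal H|$,
$$\sum_{t=1}^T\mathrm E\,\frac1N\sum_i\alpha_i^t\le\ln|\mathcal H| .$$
Lemma 3 and the choice of $T$ now give $\mathrm E\sup_\Theta|\hat F-F|\le C\eta\le\epsilon/2$. This implies $\epsilon$-optimality.

Finally, $K\le(k+1)\eta^{-\ln(k+1)/\ln(1/\rho)}$. So $K,\Delta,M$ and $1/p_0$ are bounded by constants times fixed powers of $1/\eta$, and (5) gives the bound on $T$. ∎

## Appendix G. Proof of Theorem 4

Take $X_i=[-1,1]$. Unless stated otherwise, $\Theta=[-1,1]^N$ and $f_i=\frac12(x_i-\theta_i)^2+g_i$, where $g_i$ does not depend on $x_i$. Then $x(\theta)=\theta$.

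Parts i), ii), iii) and v) use the same argument. Run the regulator on the answers it would receive if a hidden cost term were absent. Its $T$ experiments and its output are then independent of the hidden parameter. The real run is identical until one of these $T+1$ points activates the term.

i) Put $h=8D\epsilon$; the claim is trivial if $h>1$. Form $\lfloor N/D\rfloor\ge N/(2D)$ groups of $D$ players. The exposure $s$ of the last player in a group consists of the other members' strategies and its own $\theta_i$. Give that player $g_i=-(h-\|s-s^*\|)_+$, and give all other players $g_i=0$.

Independently for each group, choose $s^*$ uniformly among the centers of $P=\lfloor1/h\rfloor^D$ disjoint open balls of radius $h$ in $[-1,1]^D$. Condition on the other groups. A given group's term is activated with probability at most $(T+1)/P$. If $T+1<P/2$, the expected loss per player is at least $h/(4D)=2\epsilon$.

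ii) Draw $\chi\in\{\pm1\}^N$ uniformly and let
$$f_i=\tfrac12(x_i-\chi_i\theta_i)^2-\Big(\frac1N\sum_{j\ne i}x_j-\frac12\Big)_+ .$$
For $N\ge4$, $F^*\le-1/4$. All equilibrium costs vanish unless $\chi^\top\theta\ge N/4$. For a fixed $\theta$, this has probability at most $e^{-N/32}$ by Hoeffding's inequality. If $T+1<\frac12e^{N/32}$, the expected loss exceeds $1/8$.

iii) Use $g_i=-(N^{-1}\sum_{j\ne i}\chi_jx_j-\frac12)_+$. The strategies now reveal nothing, and the proof of ii) applies.

iv) Use $m=N/2$ senders with $g_j=0$, and $m$ receivers. Draw uniform signs $\chi\in\{\pm1\}^m$ and an independent uniform matching of senders to receivers. The receiver matched to $j$ has $g=-\chi_jx_j$. Then $F(\theta)=-N^{-1}\sum_j\chi_j\theta_j$ and $F^*=-1/2$.

Report each receiver's cost with $\theta_j$ rounded to one of $P=\lceil1/\nu\rceil+1$ levels. In addition, reveal each receiver's sign and the rounded history of its sender. After $t$ experiments, the histories split the senders into at most $P^t$ classes. These classes are determined by the earlier transcript, which includes the regulator's random choices.

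Given that transcript and $\chi$, the matching is uniform among the consistent ones. The law of the new report therefore depends on $\chi$ only through the number of positive signs in each class. So the mutual information $\mathcal I$ between $\chi$ and the full transcript is at most $(T+1)P^T\ln(N+1)$.

A $\frac14$-optimal output has $\mathrm E\sum_j\chi_j\hat\theta_j\ge m/2$. The Donsker–Varadhan inequality and $\cosh t\le e^{t^2/2}$ give $\frac12\mathrm E\sum_j\chi_j\hat\theta_j\le\mathcal I+m/8$. Hence $\mathcal I\ge m/8$, and $T\ge c_\nu\ln N$ for large $N$.

v) By [25], there is $c>0$ such that, for infinitely many $m$, some graph on $m$ vertices contains $P\ge m^{c/\ln\ln m}$ edge-disjoint induced matchings $M_1,\dots,M_P$ of $\lceil cm\rceil$ edges each. Take one sender with $g=0$ for each vertex, and $\lceil cm\rceil$ receivers. Let $u^t$ be the indicator vector of the vertices of $M_t$, and let $\Theta$ be the convex hull of the $u^t$.

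Draw $t^*\in[P]$ uniformly. Assign each edge $\{j,j'\}$ of $M_{t^*}$ to its own receiver, with $g=-(x_j+x_{j'}-\frac32)_+$. The matchings are induced, so $\theta=\sum_t\lambda_tu^t$ satisfies $\theta_j+\theta_{j'}\le1+\lambda_{t^*}$ on these edges. A given $\theta$ thus activates the hidden term for at most one value of $t^*$. Since $F^*\le-c/4$, the expected loss is at least $c/8$ when $T+1\le P/2$.

Any $\epsilon_0<\min\{1,c\}/8$ serves for parts ii)–v). ∎
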